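\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Topology Inference for Network Systems: Filtering Perspective and an Elementary Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The topology of a network system can be estimated from one noisy trajectory. Li, He, Chen and Guan showed that their causality-based estimator has error $O(1/\sqrt T)$ for asymptotically stable systems and $O(\sqrt{\log T/T})$ for marginally stable ones. They also showed that ordinary least squares (OLS) obeys the same bounds up to a bias. This paper gives a short, self-contained proof of that theorem from the Cayley--Hamilton theorem and Markov's inequality. The key is a filter that turns the trajectory into a moving average and whose condition number is bounded independently of $T$. One argument covers every matrix of spectral radius at most one, and it removes the logarithm in the marginally stable case.
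\end{abstract}

\section{Introduction}

In a network system (NS), each node updates its state from the states of its neighbors. Topology inference asks for the matrix $W$ of interaction weights, given observations of the nodes. The task is delicate when only one trajectory is recorded and the observations are noisy. The samples are then dependent and OLS is biased. For consensus dynamics, the variance of the state also grows without bound.

Li, He, Chen and Guan \cite{li} treat this setting with a causality-based estimator, which subtracts the observation noise covariance from the sample covariance. Their main result \cite[Theorem 6]{li} gives the convergence speed and accuracy of this estimator and of OLS.

\textit{\textbf{Motivations:}}
The proof in \cite{li} imports three results: a self-normalized martingale inequality and a lower bound on the sample covariance, both taken from \cite{sarkar}, and Gaussian singular value concentration \cite{davidson}. It also estimates the growth of the sample covariance separately for the two kinds of stability. The underlying obstacle is that the sample covariance of a marginally stable NS need not concentrate, and can grow at different speeds in different directions. We remove this obstacle by linear algebra, after which second moments suffice.

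\textit{\textbf{Contributions:}}
\begin{itemize}
\item We show that the trajectory is a well-conditioned linear image of a moving average. Hence its Gram matrix is, with probability $1-\delta$, at least a multiple of its expectation. The multiple depends only on $\delta$ and the number of nodes.
\item We deduce all four bounds of \cite[Theorem 6]{li}, with rate $1/\sqrt T$ throughout. The proof uses no exponential inequality, covering argument, Jordan decomposition or distinction between stability classes.
\item As a separate complement, we combine the filter with two standard tail bounds. This gives constants that are polynomial in the number of nodes and logarithmic in $1/\delta$.
\end{itemize}

\textit{\textbf{Organizations:}}
Section \ref{sec:related} reviews earlier work and Section \ref{sec:prelim} states the problem. Section \ref{sec:filter} constructs the filter, and Section \ref{sec:main} gives the main theorem. Section \ref{sec:ext} contains the complement and Section \ref{sec:concl} concludes. Appendices \ref{pr:filter}--\ref{pr:main} form the entire proof of the main theorem.

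\section{Related Work}\label{sec:related}

\textit{Least squares with exact observations.}
Simchowitz et al.\ \cite{simchowitz18} analyze marginally stable systems by a block small-ball method. With blocks of length proportional to $T$, a scale that we also use, they already obtain bounds free of $\log T$ for diagonalizable matrices. Sarkar and Rakhlin \cite{sarkar} build on the self-normalized inequality of \cite{abbasi}. The simplest earlier treatment that we know is Ziemann's \cite{ziemann}. It bounds the sample covariance from below by a Chernoff bound and a covering argument, and then also invokes \cite{abbasi}. Deterministic normalization of the sample covariance is familiar from unit-root asymptotics; see, e.g., \cite{holberg}.

\textit{Methods for noisy observations.}
Subtracting the noise covariance is known as bias compensation in errors-in-variables identification \cite{soderstrom}. Zhang et al.\ \cite{zhang} give finite-sample bounds for it under strict stability, again through self-normalization. Our error decomposition is the usual one and appears in \cite{li}.

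\textit{Differences with earlier polynomial filters.}
Filtering an autoregression by its characteristic polynomial is classical. To our knowledge, its use for lower bounds on the sample covariance goes back to Lai and Wei \cite{laiwei}. Simchowitz, Boczar and Recht \cite{simchowitz19} reduce variance by filtering a subsampled history. The Cayley--Hamilton theorem serves related purposes in \cite{ghai,bakshi}. The step that we have not found in earlier work is to take the lag proportional to $T$ and then \emph{invert} the filter on the observation window. This bounds the Gram matrix from both sides by the same matrix.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Notations}
We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $r(\cdot)$ for the spectral radius, and $\preceq$ for the semidefinite order. If $g\sim N(0,I_n)$, then $\E\|g\|^4=n(n+2)$, and so
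\begin{equation}\label{eq:fourth}
\E\|gg^\top-I\|_F^2=n(n+1)\le 2n^2 .
\end{equation}

\subsection{System Model}
The NS has $n$ nodes and evolves by
\begin{equation}\label{eq:model}
x_{t+1}=Wx_t+\theta_t,\qquad y_t=x_t+\upsilon_t .
\end{equation}
The initial state $x_0$ is fixed, and $y_0,\dots,y_T$ are observed. The noise model is that of \cite{li}.

\begin{assumption}\label{as:noise}
The vectors $\theta_t\sim N(0,\sigma_\theta^2I)$ and $\upsilon_t\sim N(0,\sigma_\upsilon^2I)$, $t\ge0$, are mutually independent, with $\sigma_\theta>0$ and $0\le\sigma_\upsilon\le\sigma_\theta$.
\end{assumption}

Assumption \ref{as:noise} is in force throughout. Let $X,Y,\Theta,\Upsilon\in\mathbb R^{n\times T}$ have columns $x_t,y_t,\theta_t,\upsilon_t$ for $0\le t<T$. A superscript $+$ shifts the range to $1\le t\le T$. Thus $X^+=WX+\Theta$ and $Y=X+\Upsilon$. The Gram matrix of the states is $G=XX^\top$.

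\subsection{Estimators and Problem of Interest}
The two estimators studied in \cite{li} are the following.
\begin{itemize}
\item \textbf{OLS estimator}:
\[
\widehat W_o=Y^+Y^\top(YY^\top)^{-1}.
\]
\item \textbf{Causality-based estimator}:
\[
\widehat W_c=Y^+Y^\top(YY^\top-T\sigma_\upsilon^2I)^{-1}.
\]
\end{itemize}

In \cite{li}, the asymptotically stable class $\mathcal S_a$ consists of the matrices with $\|W\|<1$. The marginally stable class $\mathcal S_m$ consists of those with $\|W\|=1$ whose eigenvalue $1$ has geometric multiplicity one. Our goal is \cite[Theorem 6]{li}: for a fixed system and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:target}
\begin{aligned}
\|\widehat W_c-W\|&=O(\varepsilon_T),\\
\|\widehat W_o-W\|&=O(\varepsilon_T)+O(\sigma_\upsilon^2),
\end{aligned}
\end{equation}
where $\varepsilon_T=1/\sqrt T$ on $\mathcal S_a$ and $\varepsilon_T=\sqrt{\log T/T}$ on $\mathcal S_m$.

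We assume only $r(W)\le1$. This includes both classes. It also includes all row-stochastic matrices, whose spectral norm can exceed one.

Dividing all states and noises by $\sigma_\theta$ changes neither estimator. \emph{In the lemmas and proofs we therefore take $\sigma_\theta=1$ and write $\sigma=\sigma_\upsilon\le1$.}

\section{The Proposed Filtering Method}\label{sec:filter}

This section builds the filter and uses it to compare $G$ with its expectation. The filter depends on $W$ and is used only in the analysis.

\subsection{A Well-conditioned Filter}
Consider first a scalar random walk. Its increments $x_t-x_{t-k}$ have memory $k$. If $k$ is a small fixed fraction of $T$, their squares average well over the window. Moreover, every $x_t$ in the window is a sum of boundedly many such increments. The following construction has both properties for general $W$.

Fix an integer $1\le m\le T$, and put $k=\lceil T/m\rceil$ and $d=nk$. Then
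\begin{equation}\label{eq:lag}
km\ge T,\qquad d\le 2nT/m .
\end{equation}
Let $S$ be the $T\times T$ shift matrix, so that $XS=[0,x_0,\dots,x_{T-2}]$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $W^k$, and define
\begin{equation}\label{eq:filter}
F=\prod_{i=1}^n(I-\lambda_iS^k),\qquad Z=XF=[z_0,\dots,z_{T-1}].
\end{equation}

\begin{lemma}[Reduction to a moving average]\label{le:filter}
If $r(W)\le1$, then $F$ is real and
\begin{equation}\label{eq:sandwich}
4^{-n}ZZ^\top\preceq G\preceq m^{2n}ZZ^\top .
\end{equation}
There are deterministic matrices $B_s$, with $B_0=I$ and $B_s=0$ for $s\ge d$, such that
\begin{equation}\label{eq:ma}
z_t=B_tx_0+\sum_{s=0}^{t-1}B_s\theta_{t-1-s}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{pr:filter}.
\end{proof}

The factors in \eqref{eq:sandwich} involve neither $T$ nor $W$. Hence $G$ can be studied through a process whose memory is at most a fraction $2n/m$ of the window.

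\subsection{Relationship between the Gram Matrix and Its Mean}
Define the deterministic quantities
\[
R=\sum_{s=0}^{d-1}B_sB_s^\top\succeq I,\qquad H=\frac{T}{2\cdot4^n}R,\qquad \kappa=(2m)^n .
\]

\begin{lemma}[Two-sided control of $G$]\label{le:gram}
If $r(W)\le1$, $m\ge8n$ and $T\ge\max\{m,\|x_0\|^2\}$, then
\[
\E G\preceq4\kappa^2H,\qquad \Pr\{G\succeq H\}\ge1-128n^3/m .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{pr:gram}.
\end{proof}

Lemma \ref{le:gram} says that $H$ has the size of $G$ in every direction. We never need to compute how fast $H$ grows, which is why the type of stability plays no role.

\section{Inference Performance Analysis}\label{sec:main}

The errors of both estimators are governed by three centered noise sums,
\begin{gather*}
M_1=(\Theta+\Upsilon^+)Y^\top,\qquad M_2=\Upsilon X^\top,\\
M_3=\Upsilon\Upsilon^\top-T\sigma^2I .
\end{gather*}
Put $w=\max\{1,\|W\|\}$. The next lemma holds for each realization of the noise.

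\begin{lemma}[Pathwise error bound]\label{le:path}
Let $h>0$ and $G\succeq Q\succeq h^2I$. Suppose that $\|M_iQ^{-1/2}\|\le b\le h/6$ for $i=1,2,3$. Then both estimators are defined, and
\begin{align*}
\|\widehat W_c-W\|&\le 6wb/h,\\
\|\widehat W_o-W\|&\le 6wb/h+2T\sigma^2\|W\|/h^2 .
\end{align*}
\end{lemma}
\begin{proof}
See Appendix \ref{pr:path}.
\end{proof}

We take $Q=H$. Since $H$ is deterministic, a variance computation supplies $b$, and Lemma \ref{le:gram} makes $b$ independent of $T$.

\begin{theorem}[Convergence speed and accuracy]\label{th:main}
Let $r(W)\le1$ and $\delta\in(0,1)$. Put
\[
m=\lceil256n^3/\delta\rceil,\qquad C=48n(4m)^n/\sqrt\delta .
\]
If $T\ge\max\{C^2,\|x_0\|^2/\sigma_\theta^2\}$, then with probability at least $1-\delta$ both estimators are defined and
\begin{align*}
\|\widehat W_c-W\|&\le\frac{Cw}{\sqrt T},\\
\|\widehat W_o-W\|&\le\frac{Cw}{\sqrt T}+4^{n+1}\|W\|\frac{\sigma_\upsilon^2}{\sigma_\theta^2}.
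\end{align*}
\end{theorem}
\begin{proof}
See Appendix \ref{pr:main}.
\end{proof}

On $\mathcal S_a\cup\mathcal S_m$ we have $r(W)\le1$ and $w=1$. Theorem \ref{th:main} therefore gives \eqref{eq:target} with $\varepsilon_T=1/\sqrt T$, uniformly over both classes. This proves \cite[Theorem 6]{li} in full and shows that marginal stability costs no factor $\sqrt{\log T}$.

\section{Extended Discussions}\label{sec:ext}

Statement \eqref{eq:target} leaves the dependence on $n$ and $\delta$ unspecified, and the constant $C$ above is very large. For readers who need better constants, we show that the same filter provides them when it is combined with the standard tail bounds of \cite{davidson,abbasi}. Nothing in this section is used for Theorem \ref{th:main}.

\begin{theorem}[Polynomial constants]\label{th:poly}
There is an absolute constant $c$ with the following property. Let $r(W)\le1$, $\delta\in(0,1)$ and $L=\log(2n/\delta)$. If $T\ge\max\{cn^3L,\,1+\|x_0\|^2/\sigma_\theta^2\}$, then with probability at least $1-\delta$,
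\begin{align*}
\|\widehat W_c-W\|&\le cw\sqrt{n^3L/T},\\
\|\widehat W_o-W\|&\le cw\sqrt{n^3L/T}+8\|W\|\sigma_\upsilon^2/\sigma_\theta^2 .
\end{align*}
\end{theorem}
\begin{proof}
See Appendix \ref{pr:poly}.
\end{proof}

\begin{remark}
The gain arises because $\kappa$ now enters only through its logarithm. We do not claim that the power of $n$ is optimal.
\end{remark}

\section{Conclusions}\label{sec:concl}

We proved the convergence theorem of \cite{li} by filtering the trajectory with the characteristic polynomial of a high power of $W$. The filter has bounded condition number, so the rest of the proof needs only second moments. The argument gives the rate $1/\sqrt T$ whenever $r(W)\le1$. Two questions remain: i) the best dependence on $n$ that holds uniformly over this class, and ii) whether a similar filter can handle switching topologies.

\appendix

\subsection{Proof of Lemma \ref{le:filter}}\label{pr:filter}
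\begin{proof}
Let $\sum_{j=0}^na_j\zeta^{n-j}$, with $a_0=1$, be the characteristic polynomial of $W^k$. Then $F=\sum_ja_jS^{jk}$, which is real.

Since $|\lambda_i|\le1$ and $\|S\|\le1$, each factor in \eqref{eq:filter} has norm at most $2$. Since $S^{km}=0$, that factor has the inverse $\sum_{j=0}^{m-1}\lambda_i^jS^{jk}$, of norm at most $m$. Thus $\|F\|\le2^n$ and $\|F^{-1}\|\le m^n$. Now \eqref{eq:sandwich} follows from $Z=XF$ and $X=ZF^{-1}$.

Next, $z_t=\sum_ja_jx_{t-jk}$, where states with negative index are zero. Substituting $x_t=W^tx_0+\sum_{s<t}W^s\theta_{t-1-s}$ gives \eqref{eq:ma} with
\[
B_s=\sum_{0\le j\le n,\ jk\le s}a_jW^{s-jk}.
\]
Clearly $B_0=I$. For $s\ge d$, the Cayley--Hamilton theorem gives $B_s=W^{s-d}\sum_{j=0}^na_j(W^k)^{n-j}=0$.
\end{proof}

\subsection{Proof of Lemma \ref{le:gram}}\label{pr:gram}
\begin{proof}
By \eqref{eq:ma}, $\E ZZ^\top\preceq(\|x_0\|^2+T)R\preceq2TR$. Hence \eqref{eq:sandwich} gives $\E G\preceq2m^{2n}TR=4\kappa^2H$.

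For $d\le t<T$, the vector $g_t=R^{-1/2}z_t$ is standard Gaussian and depends only on $\theta_{t-d},\dots,\theta_{t-1}$. The centered matrices $D_t=g_tg_t^\top-I$ and $D_s$ are thus independent when $|s-t|\ge d$. At most $2dT$ pairs $(s,t)$ remain. By Cauchy--Schwarz, \eqref{eq:fourth} and \eqref{eq:lag},
\[
\E\Big\|\sum_{t=d}^{T-1}D_t\Big\|_F^2\le2dT\cdot2n^2\le\frac{8n^3T^2}{m}.
\]
By Markov's inequality, $\|\sum_tD_t\|\le T/4$ with probability at least $1-128n^3/m$. Also $d\le T/4$, because $m\ge8n$. On this event,
\[
\sum_{t=d}^{T-1}g_tg_t^\top\succeq\Big(T-d-\frac T4\Big)I\succeq\frac T2I .
\]
Therefore $ZZ^\top\succeq TR/2$, and \eqref{eq:sandwich} gives $G\succeq H$.
\end{proof}

\subsection{Proof of Lemma \ref{le:path}}\label{pr:path}
\begin{proof}
Put $A=YY^\top-T\sigma^2I$ and $N=M_1-W(M_2+M_3)$. From $Y=X+\Upsilon$ and $Y^+=WY+\Theta+\Upsilon^+-W\Upsilon$, we get
\[
A=G+M_2+M_2^\top+M_3,\qquad Y^+Y^\top=WA+N .
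\]
The first identity gives $\|Q^{-1/2}(A-G)Q^{-1/2}\|\le3b/h\le1/2$. Hence $YY^\top\succeq A\succeq Q/2$, and both estimators are defined. The second identity gives
\begin{align*}
\widehat W_c-W&=NA^{-1},\\
\widehat W_o-W&=N(YY^\top)^{-1}-T\sigma^2W(YY^\top)^{-1}.
\end{align*}
For $K=A$ or $K=YY^\top$,
\begin{align*}
\|NK^{-1}\|&\le\|NQ^{-1/2}\|\,\|Q^{1/2}K^{-1}Q^{1/2}\|\,\|Q^{-1/2}\|\\
&\le3wb\cdot2\cdot h^{-1}.
\end{align*}
Together with $\|(YY^\top)^{-1}\|\le2/h^2$, this proves both bounds.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{pr:main}
\begin{proof}
Lemma \ref{le:gram} applies because $C^2\ge m\ge8n$. It gives $G\succeq H$ with probability at least $1-\delta/2$. Put $h^2=T/(2\cdot4^n)$. Then $H\succeq h^2I$ and $T\le\kappa^2h^2$, so
\begin{equation}\label{eq:EY}
\E YY^\top=\E G+T\sigma^2I\preceq5\kappa^2H .
\end{equation}

Call a pair $(\Xi,U)$ of random $n\times T$ matrices \emph{causal with variance $s^2$} if each column $\xi_t$ is $N(0,s^2I)$ and is independent of $(u_0,\dots,u_t,\xi_0,\dots,\xi_{t-1})$. For such a pair with square-integrable $U$, the summands of $\sum_t\xi_t(H^{-1/2}u_t)^\top$ are orthogonal in $L^2$. Hence
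\[
\E\|\Xi U^\top H^{-1/2}\|_F^2=ns^2\tr(H^{-1}\E UU^\top).
\]
The pairs $(\Theta+\Upsilon^+,Y)$ and $(\Upsilon,X)$ are causal, with variances at most $2$ and $1$. The matrix $M_3$ is a sum of $T$ independent centered terms, to which \eqref{eq:fourth} applies. Therefore
\begin{align*}
\E\|M_1H^{-1/2}\|_F^2&\le10n^2\kappa^2,\\
\E\|M_2H^{-1/2}\|_F^2&\le4n^2\kappa^2,\\
\E\|M_3H^{-1/2}\|_F^2&\le2n^2T/h^2\le2n^2\kappa^2 .
\end{align*}
Apply Markov's inequality to the sum of the three squared norms. With probability at least $1-\delta/2$, each norm is at most $b=n\kappa\sqrt{32/\delta}$. Finally, $6b/h=C/\sqrt T\le1$ and $2T/h^2=4^{n+1}$. On the intersection of the two events, Lemma \ref{le:path} with $Q=H$ gives the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{th:poly}}\label{pr:poly}
\begin{proof}
This proof, unlike the previous ones, uses two published tail bounds.

(a) By \cite[Theorem II.13]{davidson}, if $p\ge n$ and $u\ge0$, the singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt n+u$ of $\sqrt p$ with probability at least $1-2e^{-u^2/2}$. Taking $u=\sqrt{2L}$, they lie within $3\sqrt{nL}$ of $\sqrt p$ with probability at least $1-\delta$.

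(b) Let $(\Xi,U)$ be causal with variance $s^2$, and let $H\succ0$ be deterministic. Apply \cite[Theorem 1]{abbasi} to each row of $\Xi$ with failure probability $\delta/n$. With probability at least $1-\delta$,
\begin{multline*}
\|\Xi U^\top(H+UU^\top)^{-1/2}\|_F^2\\
\le ns^2\big[\log\det(I+H^{-1}UU^\top)+2\log(n/\delta)\big].
\end{multline*}

Use the filter with $m=\lceil144n^2L\rceil$, and put $\beta=\sqrt{n^3L}$. Below, $\lesssim$ hides absolute constants that do not depend on $c$, and $c$ is taken sufficiently large. We intersect a fixed number of events, each failing with probability at most $2\delta$. Rescaling $\delta$ at the end changes $L$ by at most a constant factor.

\textit{Part 1: Comparing $G$ with $H$.}
Let $p=\lfloor T/d\rfloor-1$. By \eqref{eq:lag}, $T/d\ge4$, so $p\ge T/(2d)\ge m/(4n)\ge36nL$. For each $0\le j<d$, the vectors $g_{j+d},g_{j+2d},\dots,g_{j+pd}$ of Appendix \ref{pr:gram} are independent. By (a), their Gram matrix is at least $pI/4$ with probability at least $1-\delta$. By Markov's inequality, this holds for at least $d/2$ values of $j$ with probability at least $1-2\delta$. Then $ZZ^\top\succeq TR/16$, and so $G\succeq H/8$.

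\textit{Part 2: Bounding the causal sums.}
For $U\in\{X,Y\}$, \eqref{eq:EY} and Markov's inequality give $\tr(H^{-1}UU^\top)\le5n\kappa^2/\delta$ with probability at least $1-\delta$. By the arithmetic--geometric mean inequality,
\[
\log\det(I+H^{-1}UU^\top)\le n\log(1+5\kappa^2/\delta)\lesssim n^2L .
\]
Thus (b) gives
\begin{equation}\label{eq:sn}
\|\Xi U^\top(H+UU^\top)^{-1/2}\|\lesssim\beta
\end{equation}
for the causal pairs $(\Theta,X)$, $(\Upsilon,X)$ and $(\Theta+\Upsilon^+,Y)$.

\textit{Part 3: Lower bounding $G$.}
This step is a projection form of an argument in \cite{sarkar}. Let $P=X^\top G^{-1}X$, the orthogonal projection onto the row space of $X$. Since $H+G\preceq9G$, \eqref{eq:sn} gives $\|\Theta P\|=\|\Theta X^\top G^{-1/2}\|\lesssim\beta$. Also $X^+(I-P)=\Theta(I-P)$. By (a) and $T\ge c\beta^2$,
\[
\sum_{t=1}^Tx_tx_t^\top\succeq\Theta\Theta^\top-\Theta P\Theta^\top\succeq\frac T2I .
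\]
The hypotheses allow the argument so far to be run with horizon $T-1$ as well. That gives $G\succeq(T-1)I/2\succeq TI/4$.

\textit{Part 4: Bounding the errors.}
By (a), $\|\Upsilon\|\le2\sqrt T$ and $\|M_3\|\lesssim\sqrt{TnL}$. Hence $YY^\top\preceq2G+8TI\preceq34G$, and $H+YY^\top\preceq42G$. Together with \eqref{eq:sn} and Part 3, these bounds give $\|M_iG^{-1/2}\|\lesssim\beta$ for $i=1,2,3$. Lemma \ref{le:path} with $Q=G$ and $h=\sqrt T/2$ finishes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{li} Y. Li, J. He, C. Chen, and X. Guan, ``Topology inference for network systems: Causality perspective and non-asymptotic performance,'' arXiv:2106.01031.

\bibitem{sarkar} T. Sarkar and A. Rakhlin, ``Near optimal finite time identification of arbitrary linear dynamical systems,'' in \emph{Proc. ICML}, 2019, pp. 5610--5618.

\bibitem{davidson} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol. 1, 2001, pp. 317--366.

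\bibitem{simchowitz18} M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, ``Learning without mixing: Towards a sharp analysis of linear system identification,'' in \emph{Proc. COLT}, 2018, pp. 439--473.

\bibitem{abbasi} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Advances in Neural Information Processing Systems}, vol. 24, 2011, pp. 2312--2320.

\bibitem{ziemann} I. Ziemann, ``A note on the smallest eigenvalue of the empirical covariance of causal Gaussian processes,'' arXiv:2212.09508.

\bibitem{holberg} C. Holberg and S. Ditlevsen, ``Uniform inference for cointegrated vector autoregressive processes,'' arXiv:2306.03632.

\bibitem{soderstrom} T. S\"oderstr\"om, ``Errors-in-variables methods in system identification,'' \emph{Automatica}, vol. 43, no. 6, pp. 939--958, 2007.

\bibitem{zhang} Y. Zhang, X. Zhang, J. Liu, and N. Li, ``Sample efficient algorithms for linear system identification under noisy observations,'' arXiv:2504.09057.

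\bibitem{laiwei} T. L. Lai and C. Z. Wei, ``Asymptotic properties of multivariate weighted sums with applications to stochastic regression in linear dynamic systems,'' in \emph{Multivariate Analysis VI}, North-Holland, 1985, pp. 375--393.

\bibitem{simchowitz19} M. Simchowitz, R. Boczar, and B. Recht, ``Learning linear dynamical systems with semi-parametric least squares,'' arXiv:1902.00768.

\bibitem{ghai} U. Ghai, H. Lee, K. Singh, C. Zhang, and Y. Zhang, ``No-regret prediction in marginally stable systems,'' arXiv:2002.02064.

\bibitem{bakshi} A. Bakshi, A. Liu, A. Moitra, and M. Yau, ``A new approach to learning linear dynamical systems,'' arXiv:2301.09519.

\end{thebibliography}

\end{document}
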